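# A short facet proof for the two-machine inequalities of a time-indexed formulation with a long horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-machine inequalities that Berghman, Spieksma and T'kindt introduced for the time-indexed formulation of unrelated parallel machine scheduling. We give a short, self-contained proof of their theorem that these inequalities define facets. As in the original proof, the horizon is at least twice the total processing time on each machine involved. We also require that certain intervals of starting times are nonempty and are not cut off by the horizon. This condition is missing from the original statement, and we show that it is necessary. Under the horizon assumption, our proof thus covers every case in which the theorem holds.

**Mathematics Subject Classification.** 90B35, 90C57.

**Keywords.** Unrelated machine scheduling, time-indexed formulation, valid inequalities, facets.

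## 1. Introduction

The polyhedral study of time-indexed formulations goes back to Dyer and Wolsey [4] and Sousa and Wolsey [7], and was continued by Crama and Spieksma [3] and Berghman and Spieksma [1]. For partial schedules on one machine, van den Akker *et al.* [8] describe the facets with integral coefficients and right-hand side 1 or 2, and give conditions under which these carry over to complete schedules. Waterer *et al.* [9] simplify part of this theory by identifying those facets with the clique and lifted 5-hole inequalities of a node packing problem (see Padberg [6]).

Berghman *et al.* [2] present a class of inequalities that links two unrelated machines. Their main theoretical result, Theorem 4.2 of [2], states that these inequalities define facets. Their proof, the only earlier one known to us, assumes a long horizon: twice the largest total processing time on a machine. It consists of a dimension lemma followed by comparisons among nine families of schedules, with several further cases left to analogy. Read literally, the statement fails for some degenerate parameter values (see Sect. 3.2), because the proof uses starting times that need not be available.

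This note has two aims, both under the same horizon assumption: (1) to give a short proof of the theorem when the relevant starting times are available, and (2) to show that the inequality is not facet-defining in any other case. The second part is not needed for the first. It shows that nothing true has been lost from the original statement.

Like [2], we use the standard indirect method (see Nemhauser and Wolsey [5]). Our starting schedule and the first step of our proof are adapted from the first construction in their facet proof. The saving comes from normalizing the coefficients on that schedule at the outset. Each remaining coefficient is then found by fixing at most three jobs and putting all other jobs on a machine that holds only one of them. No dimension lemma is needed, and we use no result from the scheduling literature.

Section 2 gives the formulation, and Section 3 recalls the inequalities. The facet proof is in Section 4, and Section 5 concludes. The necessity of our condition is proved in Appendix A.

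## 2. Integer programming formulation

There are $n$ jobs, $m\ge 2$ machines and periods $1,\dots,T$. Job $i$ needs $p_{ik}\geq 1$ consecutive periods on machine $k$. We write $[a,b]=\{a,a+1,\dots,b\}$, which is empty if $a>b$.

A *placement* is a triple $u=(i,k,s)$ with $s\in[1,T-p_{ik}+1]$. It occupies the periods $[s,s+p_{ik}-1]$ of machine $k$. Two placements *overlap* if they occupy a common period of the same machine. A *partial schedule* is a set of pairwise non-overlapping placements of distinct jobs, and a *schedule* is a partial schedule that contains every job.

Each placement $u$ has a variable $x_u$. We denote the number of variables by $N$, and write $x(X)=\sum_{u\in X}x_u$. The incidence vectors of the schedules are the 0–1 solutions of

$$x(\{u: u \text{ is a placement of job } i\})=1\qquad \forall i, \tag{2.1}$$

$$x(\{u: u \text{ occupies period } t \text{ of machine } k\})\le 1\qquad \forall k,t. \tag{2.2}$$

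Their convex hull is the polytope $P_m$ of [2]. The $n$ equations (2.1) are linearly independent, so $\dim P_m\le N-n$ whenever $P_m$ is nonempty.

## 3. Known valid inequalities

### 3.1. The two-machine inequalities

An inequality of [2] is specified by two jobs, two machines and four integers. We renumber so that the jobs are $1,2$ and the machines are $1,2$. Jobs 1 and 2 are called *special*, and the other jobs *ordinary*. The integers satisfy

$$t_1,t_2\in[1,T],\qquad 2\le\Delta_1\le\max_{i\ge3}p_{i1},\qquad 1\le\Delta_2\le\max_{i\ne1}p_{i2}.$$

For $k=1,2$, let $t_k'=t_k+\Delta_k-1$, and let the *window* $W_k$ consist of the periods $[t_k,t_k']$ of machine $k$. A placement *meets* a window if it occupies at least one of its periods, and *covers* it if it occupies all of them. We define the following sets of placements.

| Set | Job | Property | Interval of starting times |
|---|---|---|---|
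| $A$ | $1$ | meets $W_1$ | $[t_1-p_{11}+1,\ t_1']$ |
| $B$ | $2$ | meets $W_1$ | $[t_1-p_{21}+1,\ t_1']$ |
| $C_i$ | $i\ge3$ | covers $W_1$ | $[t_1'-p_{i1}+1,\ t_1]$ |
| $D$ | $1$ | meets $W_2$ | $[t_2-p_{12}+1,\ t_2']$ |
| $E$ | $2$ | covers $W_2$ | $[t_2'-p_{22}+1,\ t_2]$ |

With $C=\bigcup_{i\ge 3} C_i$, inequality (4.1) of [2] reads

$$f(x):=x(A)+x(B)+x(C)+x(D)+x(E)\le2. \tag{3.1}$$

A placement is *counted* if it occurs in (3.1), and a schedule is *tight* if it contains two counted placements.

**Theorem 3.1** ([2]). *Inequality (3.1) is valid for $P_m$.*

*Proof.* If a schedule has no member of $C$, only the two special jobs can be counted. If it has one, that member fills $W_1$ and excludes every other member of $A\cup B\cup C$. Moreover, every member of $D$ overlaps every member of $E$. □

The conflicts between the five sets form the cycle $A,C,B,E,D$. This is a two-machine counterpart of the 5-holes of Waterer *et al.* [9].

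We call a set in the table *intact* if its interval is nonempty and lies within $[1,T-p+1]$, where $p$ is the processing time of its job on its machine. In other words, the interval is nonempty and the horizon removes no term from the corresponding sum.

### 3.2. Example

Let $n=3$, $m=2$, $T=12$ and $\Delta_1=\Delta_2=2$, and let all processing times equal 2. For $t_1=t_2=5$, all sets are intact. For $t_1=1$, neither $A$ nor $B$ is intact. The placement $(3,1,2)$ then overlaps every member of $A\cup B\cup C$, so its variable can be added to the left-hand side of (3.1).

Alternatively, keep $t_1=t_2=5$ and change $p_{22}$ to 1. Now $E$ is empty, and (3.1) is the sum of the valid inequalities $x(A)+x(D)\le1$ and $x(B)+x(C)\le1$.

Both degenerate choices are allowed in [2]. By Proposition 4.2 below, neither gives a facet.

## 4. A short proof of the facet theorem

Let $L_k=\sum_{i=1}^n p_{ik}$. The proof in [2] works with $T\ge2\max_kL_k$. From here on we assume this bound only for the two machines of the inequality:

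$$T\ge 2\max\{L_1,L_2\}. \tag{4.1}$$

**Theorem 4.1.** *Let $m\ge2$ and assume (4.1). Inequality (3.1) defines a facet of $P_m$ if*

$$D,\ E,\ \text{at least one of } A \text{ and } B,\ \text{and at least one } C_i \text{ are intact.} \tag{4.2}$$

**Proposition 4.2.** *Let $m\geq 2$ and assume (4.1). If (4.2) fails, then (3.1) does not define a facet of $P_m$.*

The proposition is proved in Appendix A. For the theorem we need two observations.

**Lemma 4.3.** *Assume (4.1) and let $k\in\{1,2\}$. A partial schedule with at most one placement on machine $k$ can be completed to a schedule by putting all missing jobs on machine $k$.*

*Proof.* Let $\ell$ be the length of that placement, or 0 if there is none. Machine $k$ has at least $(T-\ell)/2\ge L_k-\ell$ consecutive free periods, and the missing jobs need at most $L_k-\ell$. □

**Lemma 4.4.** *Let $X$ be an intact set with window $W_k$, and let $u$ be a placement. Some member of $X$ does not overlap $u$ in each of the following cases:*

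(i) *$X$ is $A$, $B$ or $D$, and $u$ does not cover $W_k$;*

(ii) *$X$ is $E$ or some $C_i$, and $u$ does not meet $W_k$.*

*Proof.* Since $X\neq\emptyset$, we may assume that $u$ is on machine $k$. In case (i), $u$ starts after $t_k$ or ends before $t_k'$, while $X$ has a member ending in $t_k$ and a member starting in $t_k'$. In case (ii), the same holds with $t_k$ and $t_k'$ interchanged. □

*Proof of Theorem 4.1.* Let $F=\{x\in P_m: f(x)=2\}$, and let $U$ be the set of uncounted placements of the special jobs. We first construct two schedules.

Cut machine 1 between the periods $t_1$ and $t_1+1$, both of which lie in $W_1$. As $A$ or $B$ is intact, one special job fits next to the cut on either side. Put it next to the cut on the shorter side (either side in case of a tie). The other side has at least $T/2\ge L_1$ periods. Put all remaining jobs there, with the other special job next to the cut. This schedule $S$ is tight: it contains some $a_0\in A$ and some $b_0\in B$.

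Let $S'$ run all jobs on machine 2 without idle time from period 1. It cannot contain members of both $D$ and $E$. Hence $S'$ is not tight, so $F\ne P_m$, and $S'$ contains some $u_0\in U$ on machine 2.

Now let $\pi x=\pi_0$ be any equation that holds on $F$. After subtracting multiples of the equations (2.1), we may assume that $\pi$ vanishes on the $n$ placements of $S$. Then $\pi_0=0$, so *the coefficients of every tight schedule sum to zero*. By Theorem 3.1, any completion of a partial schedule with two counted placements is tight, and the added placements are uncounted.

*Step 1: $\pi_u=0$ if $u$ places an ordinary job on a machine other than machine 1.* In $S$, move that job to $u$. The result is a tight schedule, and $\pi$ vanishes on its other placements.

*Step 2: $\pi$ vanishes on $A\cup B\cup D\cup E$.* For $a\in A$ and $e\in E$, complete $\{a,e\}$ on machine 2 by Lemma 4.3. Step 1 gives $\pi_a+\pi_e=0$. Taking $a=a_0$ shows that $\pi$ vanishes on $E$, and then on $A$, since $E\neq\emptyset$. The same argument applies to the pairs in $B\times D$, starting from $b_0$.

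*Step 3: $\pi_u=0$ if $u\notin C$ places an ordinary job on machine 1.* Since $u$ does not cover $W_1$, Lemma 4.4(i) gives a member of $A\cup B$ that does not overlap $u$. Add a member of $D\cup E$ for the other special job, and complete these three placements on machine 2. By Steps 1 and 2, $\pi$ vanishes on all placements of this tight schedule other than $u$, and hence on $u$.

*Step 4: there is a $\gamma$ such that $\pi=\gamma$ on $C$ and $\pi=-\gamma$ on $U$.* Suppose that $u\in U$ and $c\in C$ do not overlap. By Lemma 4.4, the special job not placed by $u$ has a placement $g\in D\cup E$ that does not overlap $u$. One of the machines 1 and 2 holds only one of $u,c,g$, so we can complete $\{u,c,g\}$ on that machine. Steps 1–3 give

$$\pi_u+\pi_c=0.$$

The placement $u_0$ overlaps no member of $C$, so $\pi$ equals $\gamma:=-\pi_{u_0}$ throughout $C$. No $u\in U$ meets $W_1$, so by Lemma 4.4(ii) each $u\in U$ has a non-overlapping $c\in C$. Thus $\pi=-\gamma$ on $U$.

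All coefficients are now known, and our equation reads

$$\gamma\,\bigl(x(C)-x(U)\bigr)=0.$$

Subtracting the equations (2.1) of jobs 1 and 2 from $f(x)=2$ gives exactly $x(C)-x(U)=0$. Hence every equation that holds on $F$ is a linear combination of (2.1) and $f(x)=2$. Since $F$ is a proper face,

$$N-n-1\le\dim F<\dim P_m\le N-n,$$

and $F$ is a facet. □

## 5. Conclusion

Under the horizon assumption (4.1), a two-machine inequality of Berghman *et al.* [2] defines a facet precisely when (4.2) holds. The facet proof uses one reference schedule and completions of partial schedules with at most three jobs, and it yields $\dim P_m=N-n$ along the way.

Some assumption on the horizon is unavoidable. Take $m=2$, $n=T=8$, all processing times equal to 2, $t_1=t_2=4$, $\Delta_1=2$ and $\Delta_2=1$. All sets are intact. However, every schedule fills both machines, so all jobs start in odd periods and $C$ is never used. The face defined by (3.1) is then strictly contained in the proper face $x(A)+x(D)=1$. It would be interesting to know which of the inequalities remain facet-defining for shorter horizons.

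## Appendix A.

*Proof of Proposition 4.2.* Suppose that $F=\{x\in P_m:f(x)=2\}$ is a facet. We derive (4.2). Let $U$ and $S'$ be as in the proof of Theorem 4.1; their definitions do not use (4.2). Number the ordinary jobs so that $p_{31}\ge\Delta_1$.

First, *every placement $u$ lies in a tight schedule*. Otherwise $F$ is contained in the face $G=\{x\in P_m:x_u=0\}$, and $G\ne P_m$ by Lemma 4.3. The schedule $S'$ and its shift by one period are not tight and share no placement, so one of them lies in $G\setminus F$. Then $F\subsetneq G\subsetneq P_m$, a contradiction.

Next, a tight schedule that contains some $u\in U$ must contain a member of $C$ and a counted placement of the other special job. Since the member of $C$ fills $W_1$, the latter placement lies in $D\cup E$.

The earliest and the latest placement of job 1 on machine 1 are separated by $T-2p_{11}\ge 2p_{31}>\Delta_1$ periods, so one of them is in $U$. Hence $C$ and $E$ are nonempty. It follows that both windows lie within $[1,T]$ and that $p_{22}\ge\Delta_2$.

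Let $\mu_k=\min\{t_k-1,\,T-t_k'\}$. For a set with window $W_k$ and processing time $p$, being intact means

$$p\le\mu_k+1\quad\text{for } A,B,D,\qquad\qquad \Delta_k\le p\le\Delta_k+\mu_k\quad\text{for } C_i,E.$$

Reversing time on one machine, together with its window, changes neither these conditions nor the property of defining a facet. So we may assume that $t_k-1\le T-t_k'$ for $k=1,2$. Then $A$, $B$ or $D$ is intact as soon as it has a member ending in $t_k$, and $C_i$ or $E$ is intact as soon as it has a member ending in $t_k'$.

Moreover, $T-t_k\ge(T-1)/2$, so $T-t_k\ge L_k$ by (4.1) and integrality. The range of $\Delta_k$ then gives $T-t_k'\ge L_k-\Delta_k\ge p_{1k}$. Thus the following four placements exist. For each, consider a tight schedule that contains it.

(i) The placement $(1,1,t_1'+1)$ is in $U$. The schedule has a member of $C$, which must end in $t_1'$. So some $C_i$ is intact.

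(ii) The placement $(1,2,t_2'+1)$ is in $U$. The schedule has a member of $E$, which must end in $t_2'$. So $E$ is intact.

(iii) The placement $(2,2,t_2+1)$ is in $U$ and occupies all of $[t_2+1,t_2'+1]$. The schedule has a member of $D$, which must end in $t_2$. So $D$ is intact.

(iv) The placement $(3,1,t_1+1)$ is uncounted and occupies all of $[t_1+1,t_1'+1]$. The schedule therefore has no member of $C$. As it has at most one member of $D\cup E$, it has a member of $A\cup B$, which must end in $t_1$. So $A$ or $B$ is intact.

Together these statements are (4.2). □
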